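# An elementary proof of the resource advantage of exponential data encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Teo and Jeong showed that the weights $1,3,9,\ldots$ give the optimal Pauli data encoding, and that the resulting quantum model has cheaper gradients than its classical Fourier counterpart even on a barren plateau. The second claim rests on Haar integration and on a theorem that random circuits approach two-designs. We give a proof that needs neither tool. Sign symmetries of Pauli strings yield all the exact barren-plateau moments. A three-step estimate, based on Pythagoras' theorem and the triangle inequality, transfers them to the hardware-efficient ansatz at polynomial depth. We also obtain the lower bound on gradient sizes that the resource count requires.

## I. Introduction

A variational circuit that reads its input through Pauli rotations computes a finite Fourier series [2]. It can therefore be compared with a classical Fourier-featured linear model (CFFLM) having the same frequencies. The main result of Shin, Teo and Jeong [1] makes this comparison in three steps. Exponential encoding gives $q$ qubits $3^q$ Fourier features, which is optimal. Sampling a gradient to precision $\epsilon$ costs $\mathrm{poly}(q)/\epsilon^2$ gates. Finally, a barren plateau only forces $1/\epsilon^2$ to be of order $2^q$, which is much smaller than $3^q$.

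The first two steps are short counts [1,3,4]. The work lies in the third, whose known proofs have two stages. One stage evaluates second moments over a two-design, by Weingarten formulas [1,5,6] or by Schur's lemma [7]. The other shows that the circuit is close to a two-design. For this, Ref. [1] cites Harrow and Low [8], who analyze gates on randomly chosen pairs of qubits. Later results for fixed layouts go through spectral-gap theorems for circuits of Haar-random gates [9,10].

In this article, we replace both stages by direct calculations with Pauli coefficients. Theorems 1–3 together form the main result of Ref. [1], with its exact constants, and no outside theorem is invoked in proving them. The proofs of Theorems 1 and 2 are the standard ones. The simplification concerns Theorem 3, and Sec. V credits the earlier ideas that it combines.

## II. The optimal spectrum of a Pauli encoding

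Consider $q$ qubits, put $d=2^q$, and let

$$f(\mathbf x)=\langle\mathbf 0|U^\dagger OU|\mathbf 0\rangle .$$

The observable $O$ is a *string*, by which we mean a tensor product of $I,X,Y,Z$ other than the identity. The circuit $U$ alternates trainable modules with data-dependent unitaries. The *parallel model* of Ref. [1] has $M$ variables, $q=MN$, and

$$U=W_2V(\mathbf x)W_1,\qquad V(\mathbf x)=\bigotimes_{m=1}^M\bigotimes_{n=1}^N e^{-i\beta_{mn}x_mZ/2}.$$

For strings $\sigma$ and $P$, a rotation about the axis $\sigma$ acts as

$$e^{-it\sigma/2}Pe^{it\sigma/2}=\begin{cases}P,&\sigma P=P\sigma,\\ P\cos t-i\sigma P\sin t,&\sigma P=-P\sigma.\end{cases}\tag{1}$$

**Theorem 1.** *If $x_m$ enters through $N$ Pauli rotations with weights $\beta_{mn}$, placed anywhere in the circuit, then the frequencies of $f$ in $x_m$ lie in*

$$\Omega_m=\Big\{\sum_{n=1}^N s_n\beta_{mn}:\ s_n\in\{-1,0,1\}\Big\}.$$

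*Covering all integers in $[-d_{\rm F},d_{\rm F}]$ thus requires $N\ge\log_3(2d_{\rm F}+1)$. The exponential encoding $\beta_{mn}=3^{n-1}$ attains this bound: $\Omega_m$ is the set of all integers of modulus at most $(3^N-1)/2$.*

*Proof.* Expand in strings. By Eq. (1), each encoding gate contributes a factor $1$ or $e^{\pm i\beta_{mn}x_m}$ to each term. This gives $\Omega_m$, which has at most $3^N$ elements. For exponential weights, adding $(3^N-1)/2=\sum_n3^{n-1}$ turns these elements into the base-three expansions of $0,\ldots,3^N-1$. ∎

Each of these frequencies occurs for suitable modules. Let $W_1$ prepare every qubit in $(3|0\rangle+4|1\rangle)/5$. Every Fourier coefficient of the encoded density operator is then a nonzero multiple of a tensor product of $|0\rangle\langle1|$, $|1\rangle\langle0|$ and $\mathrm{diag}(9,16)$. It therefore has nonzero trace against some string $P$, and we may choose $W_2^\dagger OW_2=P$.

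## III. The resource criterion

Each trainable parameter $\theta$ enters through one gate $e^{-i\theta\sigma/2}$. The circuit has $N_{\rm gt}$ single-qubit and CNOT gates, and $O(N_{\rm gt})$ parameters. With $K$ frequencies per variable, the competing CFFLM is $\mathbf c\cdot\boldsymbol\phi(\mathbf x)$, where $\boldsymbol\phi$ lists all $K^M$ Fourier features.

We use the accounting of Ref. [1], in which a gate and a scalar operation each cost one unit. The classical strategies considered there are direct evaluation, random projection and principal-component projection, with the cost of projecting included.

**Theorem 2.** *For one datum, computing the loss gradient from estimates of precision $\epsilon$ costs $\mathrm{resrc}_{\rm Q}=O(N_{\rm gt}^2/\epsilon^2)$. The classical strategies cost $\mathrm{resrc}_{\rm C}=\Omega(K^M)$. Hence there is a resource advantage whenever*

$$N_{\rm gt}<c\,\epsilon K^{M/2},\tag{2}$$

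*where $c>0$ is a constant.*

*Proof.* A run of the circuit returns $\pm1$ with mean $f$, so $\lceil\epsilon^{-2}\rceil$ runs estimate $f$ with root-mean-square error at most $\epsilon$. By Eq. (1), $f$ is a linear combination of $1$, $\cos\theta$ and $\sin\theta$. This gives the parameter-shift rule [11]

$$\partial_\theta f=\tfrac12\left[f(\theta+\pi/2)-f(\theta-\pi/2)\right].$$

The gradient thus needs $O(N_{\rm gt})$ values of $f$, each costing $O(N_{\rm gt}/\epsilon^2)$. Each classical strategy performs at least one operation on every entry of $\boldsymbol\phi(\mathbf x)$, in either the dot product or the projection. ∎

This count applies to any loss whose derivative with respect to $f$ costs $O(1)$ operations. It also bounds the cost of one loss evaluation in a gradient-free method.

## IV. The advantage on a barren plateau

Write $\langle\cdot\rangle$ for the average over initialization. Ref. [1] matches the precision to the size of the quantities being estimated:

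$$\epsilon^2=\min\left\{\langle f^2\rangle,\ \langle(\partial_\theta f)^2\rangle\right\}.\tag{3}$$

Let the circuit have $S\ge2$ independently initialized modules and arbitrary data-dependent unitaries. The loss is $\mathcal L=\overline{(f-y)^2}$, where the bar averages over data with labels $|y|\le1$. For a gate $e^{-i\theta\sigma/2}$ in module $l$, let $\rho_\theta$ be the state just after the gate, and let $O_\theta$ be the observable pulled back to that point. Put

$$\gamma_{\rm II}=\langle(\operatorname{tr}\sigma\rho_\theta)^2\rangle\in[0,1],\qquad \gamma_{\rm III}=\langle\operatorname{tr}\sigma O_\theta\sigma O_\theta\rangle\in[-d,d].$$

A module is a *two-design* if polynomials of degree at most two in its entries, and at most two in their conjugates, have their Haar averages. A *hardware-efficient* module has $L$ layers. Each layer applies $R_ZR_YR_Z$ to every qubit, with independent uniform angles, and then the nearest-neighbor CNOT ladder.

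**Theorem 3.**

*(a) If the modules are two-designs, then for every $\mathbf x$ and $\theta$,*

$$\langle f\rangle=\langle\partial_\theta f\rangle=\langle\partial_\theta\mathcal L\rangle=0,\qquad\langle f^2\rangle=\frac1{d+1},\tag{4}$$

$$\langle(\partial_\theta f)^2\rangle=\begin{cases}\dfrac{d^2}{2(d+1)(d^2-1)},&1<l<S,\\[2ex]\dfrac{d(1-\gamma_{\rm II})}{2(d^2-1)},&l=1,\\[2ex]\dfrac{d-\gamma_{\rm III}}{2d(d+1)},&l=S.\end{cases}\tag{5}$$

*Moreover, $\operatorname{Var}[\partial_\theta\mathcal L]\le16\,\overline{\langle(\partial_\theta f)^2\rangle}\le16/(d+1)$.*

*(b) Let $0<\delta\le1/2$. There is a depth $L_0=O\big(q^3(q+\log\frac1\delta)\big)$ such that hardware-efficient modules with $L\ge L_0$ satisfy (a), up to factors $1+O(\delta)$ in the second moments.*

*(c) Take the exponentially encoded parallel model with hardware-efficient modules, $\delta=1/2$ and $L_0\le L\le\mathrm{poly}(MN)$. Then $\epsilon=\Theta(2^{-MN/2})$ for every parameter other than the $q$ opening $Z$ rotations and those in the last $L_0$ layers of $W_2$. The same holds if $(\partial_\theta f)^2$ in Eq. (3) is averaged over all parameters. At this precision, criterion (2) holds for large $MN$, and*

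$$\frac{\mathrm{resrc}_{\rm Q}}{\mathrm{resrc}_{\rm C}}\le\mathrm{poly}(MN)\left(\frac23\right)^{MN}.\tag{6}$$

The proof is in Appendices A and B. Reference [1] leaves the parameter in Eq. (3) unspecified. Some exclusion or averaging is unavoidable, because an opening $Z$ rotation only multiplies $|\mathbf 0\rangle$ by a phase and so has zero derivative. Note also that Eq. (6) needs a *lower* bound on $\epsilon$, which the usual barren-plateau upper bounds do not provide.

## V. Discussion

The proof uses one property of a module: in the Pauli basis, its matrix entries are centered, uncorrelated and of nearly equal mean square. All the moments then reduce to lengths of vectors. For the hardware-efficient ansatz, this property is checked directly in Appendix B.

The individual ideas have precedents.

- Pauli invariance together with Pauli mixing is a standard route to two-designs [12].
- Following squared Pauli coefficients as a Markov chain goes back to Refs. [8,13]. Reference [14] treats uniform Pauli rotations in a similar way.
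- In Appendix B, Step 1 is a weak form of the detectability lemma [15].
- Step 2 is comparison by short words [16], which has been applied to Clifford circuits before [17].
- Step 3 bounds the gap of the random-transvection walk, studied in Ref. [18].
- Periodicity gives vanishing mean gradients as in Ref. [19].

Our contribution is to combine these ideas in a form short enough to prove in full for this ansatz.

The depth $L_0=O(q^4)$ is not optimized. As in Ref. [1], the advantage concerns gradient evaluation at initialization and is measured against the CFFLM strategies of Sec. III. It is not a separation from all classical algorithms. Indeed, state-vector simulation computes the same gradient in $O(N_{\rm gt}^22^q)$ operations.

## Appendix A: Barren-plateau moments

### 1. Isotropic modules

There are $D=d^2-1$ strings. Identify a Hermitian operator $A$ with the real vector $\big(\operatorname{tr}(PA)/\sqrt d\big)_P$. Then $A\cdot B=\operatorname{tr}(AB)$ whenever one of the two operators is traceless. In particular, $|O|^2=d$, and $|\rho|^2=1-1/d$ for a pure state $\rho$. Conjugation by a unitary $W$ acts on these vectors as an orthogonal matrix, also written $W$, with entries $W_{PQ}=\operatorname{tr}(PWQW^\dagger)/d$.

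Call a random $W$ *$\delta$-isotropic* if, for all fixed vectors $a$ and $b$,

$$\langle a\cdot Wb\rangle=0,\qquad\langle(a\cdot Wb)^2\rangle=(1\pm\delta)\frac{|a|^2|b|^2}{D}.\tag{A1}$$

Here $1\pm\delta$ denotes a number in $[1-\delta,1+\delta]$.

Let $H$ be the table, indexed by the strings and the identity, with entry $+1$ for commuting pairs and $-1$ for anticommuting pairs. It is the $q$th tensor power of the symmetric $4\times4$ table for $I,X,Y,Z$, whose rows are orthogonal. Hence

$$H^2=d^2\,\mathbb 1.\tag{A2}$$

In particular, the row of every string sums to zero, since it is orthogonal to the row of the identity.

Suppose that multiplying $W$ on either side by a string preserves its distribution, up to phase. Replacing $W$ by $TWT'$ multiplies $W_{PQ}$ by $H_{TP}H_{T'Q}$. Average over all $T$ and $T'$, including the identity. By Eq. (A2), the entries $W_{PQ}$ are centered and uncorrelated. Thus $\langle(a\cdot Wb)^2\rangle=\sum_{P,Q}a_P^2b_Q^2\langle W_{PQ}^2\rangle$, and Eq. (A1) reduces to

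$$D\langle W_{PQ}^2\rangle=1\pm\delta\quad\text{for all }P,Q.\tag{A3}$$

**Lemma A.** *A two-design is $0$-isotropic.*

*Proof.* We may take $W$ to be Haar distributed, so the reduction applies. All strings have the same spectrum and are therefore unitarily conjugate. By invariance, $\langle W_{PQ}^2\rangle$ does not depend on $P$. These $D$ numbers sum to one. ∎

**Lemma B.** *A hardware-efficient module with at least $L_0$ layers is $\delta$-isotropic.*

Lemma B is proved in Appendix B.

### 2. Proof of Theorem 3(a,b)

Take $\delta=0$ for part (a). We repeatedly choose one isotropic module $W$, fix everything else, and apply Eq. (A1). The remaining gates only rotate $a$ and $b$, which leaves their lengths unchanged.

The model has the form $f=a\cdot Wb$ with $|a|^2|b|^2=d-1$. Hence

$$\langle f\rangle=0,\qquad\langle f^2\rangle=\frac{1\pm\delta}{d+1}.\tag{A4}$$

Next put $JA=-\frac i2[\sigma,A]$. Then

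$$\partial_\theta f=O_\theta\cdot J\rho_\theta=-JO_\theta\cdot\rho_\theta,\qquad|JA|^2=\tfrac12\left(\operatorname{tr}A^2-\operatorname{tr}\sigma A\sigma A\right).$$

Use the first expression if an isotropic module follows the gate, and the second if one precedes it. Since $S\ge2$, at least one applies. We obtain $\langle\partial_\theta f\rangle=0$ and, respectively,

$$\langle(\partial_\theta f)^2\rangle=(1\pm\delta)\,\frac dD\cdot\frac{1-\gamma_{\rm II}}2,\tag{A5}$$

$$\langle(\partial_\theta f)^2\rangle=(1\pm\delta)\,\frac{1-1/d}D\cdot\frac{d-\gamma_{\rm III}}2.\tag{A6}$$

Both are at most $(1+\delta)/(d+1)$. They give the cases $l=1$ and $l=S$ of Eq. (5). If an isotropic module precedes the gate, Eq. (A4) with $\sigma$ in place of $O$ gives

$$\gamma_{\rm II}=\frac{1\pm\delta}{d+1}.\tag{A7}$$

Substituting this into Eq. (A5) gives the case $1<l<S$.

It remains to treat the loss. In part (a), average over a single module that does not contain $\theta$. By Eq. (A4), the result is $1/(d+1)+\overline{y^2}$ for every value of $\theta$, so $\langle\partial_\theta\mathcal L\rangle=0$. In part (b), this mean vanishes because $\mathcal L$ is periodic in the uniform angle $\theta$. Finally, $|f-y|\le2$ gives $(\partial_\theta\mathcal L)^2\le16\,\overline{(\partial_\theta f)^2}$. ∎

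### 3. Proof of Theorem 3(c)

Equation (A4) gives $\langle f^2\rangle=\Theta(1/d)$, so only a lower bound on $\langle(\partial_\theta f)^2\rangle$ is missing. The last $L_0$ layers of $W_2$ form an isotropic module of their own, so Eq. (A5) applies to every earlier gate. We claim that $\gamma_{\rm II}\le1/2$ for the stated parameters.

For a gate in $W_2$, this follows from Eq. (A7). For a gate in $W_1$, pull its axis $\sigma$ backwards through the circuit. Up to sign, it remains a string until it first meets a rotation whose axis anticommutes with it. Such a rotation exists unless the gate is an opening one. Either the gate directly follows a perpendicular rotation on its own qubit, or it follows a full layer, and no string commutes with all the $Y_i$ and $Z_i$.

By Eq. (1), $\operatorname{tr}\sigma\rho_\theta$ is a pure sinusoid in that rotation's uniform angle. Its amplitude is at most one, so its mean square is at most $1/2$. This proves the claim.

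Equation (A5) now gives $\langle(\partial_\theta f)^2\rangle\ge1/(8d)$. This covers at least $3qL-q$ of the $6qL$ parameters, so the average over all parameters is at least $1/(24d)$. Hence $\epsilon^2=\Theta(2^{-MN})$ under either reading of Eq. (3). Since $K^M=3^{MN}$ and $N_{\rm gt}=O(qL)$, Theorem 2 gives Eq. (6). ∎

## Appendix B: Isotropy of the hardware-efficient ansatz

Up to phase, multiplying $R_ZR_YR_Z$ on either side by $Y$ or $Z$ only shifts an angle by $\pi$ and possibly reverses another. The ladder maps strings to strings, up to sign. Multiplication by a string therefore preserves the distribution of the module, and it suffices to prove Eq. (A3).

Fix $Q$ and follow the vector

$$u(P)=\langle W_{PQ}^2\rangle-1/D$$

as gates are appended to $W$. Its entries sum to zero, and initially $\|u\|\le1$.

For a string $R$, let $\tau_R$ be the involution that fixes each string commuting with $R$ and sends every other string $P$ to $RP$, with the phase dropped. By Eq. (1), a uniformly random rotation about $R$ replaces $u$ by $(u+\tau_Ru)/2$. This is an orthogonal projection. A ladder only permutes the entries of $u$.

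Let $G$ be the ladder that applies $\mathrm{CNOT}_{1,2}$ first, so that $GZ_{i+1}G^\dagger=Z_iZ_{i+1}$. Two layers, with single-qubit parts $F$ and $F'$, can be written as

$$GF'GF=G\,\big[F'\,(GFG^\dagger)\big]\,G.$$

For the ladder in the opposite order, use $G^\dagger F'G^\dagger F=(G^\dagger)^2\big[(GF'G^\dagger)F\big]$ instead. In either case, the bracket is a product of $6q$ independent uniform rotations whose axes include every $Y_i$, $Z_i$ and $Z_iZ_{i+1}$.

Let $u=u_0,u_1,\ldots,u_{6q}$ be the successive vectors within the bracket, and put

$$\Delta=\|u\|^2-\|u_{6q}\|^2,\qquad e(R)=\|u-\tau_Ru\|.$$

We show that $\Delta$ is at least an inverse-polynomial fraction of $\|u\|^2$.

**Step 1: the axes of the circuit.** Pythagoras' theorem gives $\Delta=\sum_j\|u_j-u_{j-1}\|^2$, so $\|u-u_j\|\le\sqrt{6q\Delta}$ for every $j$. If $\sigma$ is the $j$th axis, then $\tau_\sigma$ fixes $u_j$. Hence every axis satisfies

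$$e(\sigma)\le\eta:=2\sqrt{6q\Delta}.$$

**Step 2: all strings.** Up to signs, $\tau_\sigma$ is conjugation by $e^{-i\pi\sigma/4}$, so it preserves products and commutation. Therefore $\tau_{\tau_\sigma(R)}=\tau_\sigma\tau_R\tau_\sigma$. By the triangle inequality, a *move* $R\mapsto\tau_\sigma(R)$ along an axis $\sigma$ changes $e(R)$ by at most $2\eta$.

Every string can be brought to $Z_q$ in at most $6q$ moves. At site $i$, the move $\tau_{Z_i}$ swaps the letters $X$ and $Y$, and $\tau_{Y_i}$ swaps $X$ and $Z$. Suppose that $i<q$ is the first site with a letter other than $I$.

1. If site $i+1$ carries $I$, change letter $i$ to $X$ and apply $\tau_{Z_iZ_{i+1}}$, which sends $XI$ to $YZ$.
2. Change the pair of letters at sites $i,i+1$ to $ZX$ and apply $\tau_{Z_iZ_{i+1}}$, which sends $ZX$ to $IY$.

This clears site $i$ in at most six moves. Continue to the last site and change its letter to $Z$. It follows that $e(R)\le(12q+1)\eta\le13q\eta$ for every string $R$.

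**Step 3: summing over strings.** Set $u=0$ at the identity. Each ordered anticommuting pair $(P,P')$ is exchanged by exactly one $\tau_R$. Using $\sum_Pu(P)=0$ and Eq. (A2), we find

$$\sum_Re(R)^2=\sum_{P,P'}\frac{1-H_{PP'}}2\big[u(P)-u(P')\big]^2=d^2\|u\|^2+u^{\top}Hu\ge(d^2-d)\|u\|^2 .$$

The left side has $D$ terms, and $D\le2(d^2-d)$. Step 2 therefore gives

$$\|u\|^2\le2(13q\eta)^2\le10^4q^3\Delta .$$

Every two layers thus multiply $\|u\|^2$ by at most $1-10^{-4}q^{-3}$, and no gate increases it. After

$$L_0=2\left\lceil2\cdot10^4\,q^3\ln(D/\delta)\right\rceil$$

or more layers, we have $\|u\|\le\delta/D$. This implies Eq. (A3) and proves Lemma B. ∎
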